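# A Two-Point Proof of the Limits of Approximating the Median Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The Average Treatment Effect (ATE) is determined by the marginal distributions of the treatment and control outcomes, but the Median Treatment Effect (MTE) is not. Addanki and Bhandari identified the best rank accuracy with which the MTE can be estimated from $k$-ary outcomes: it is a function $\epsilon^*$ of the marginals, called the minimum median width. Their main theorem is a lower bound against all adaptive randomized algorithms. Its proof uses a hard distribution for each of the $2k-1$ candidate medians, a Chernoff bound and a union bound. We give a proof that uses two distributions and the variance of a binomial. It shows that an algorithm with error probability $\delta$ on $n$ individuals has expected width at least $(1-2\delta)\epsilon^*-1/(2\sqrt n)$. This implies the original bound and removes its dependence on $k$. We also give short proofs of the worst-case value of $\epsilon^*$ and of the matching algorithmic guarantee.

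## 1 Introduction

An experiment on $n$ individuals has two potential outcome vectors, $\mathbf a$ for treatment and $\mathbf b$ for control, and reveals only one of $a_i,b_i$ for each individual. This is enough to estimate the mean of $\mathbf a-\mathbf b$. The median depends on how the entries of the two vectors are paired, and the experiment does not reveal the pairing.

The question of what two marginals imply about a sum or difference was answered by Makarov [1982], Rüschendorf [1982] and Frank et al. [1987]. Fan and Park [2010] applied their bounds to treatment effects, and Lu et al. [2018] and Zhang and Richardson [2024] treated discrete outcomes. Ruiz and Madrid Padilla [2022] attached finite-sample margins of error to these bounds. For finite populations, Caughey et al. [2023] gave confidence bounds for quantiles of individual effects, and Du and Li [2026] gave asymptotically sharp ones under complete randomization.

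Addanki and Bhandari [2024], henceforth AB, allow arbitrary adaptive designs and measure an estimate by how far its rank is from the middle. They prove that, for every pair of marginals, no algorithm does appreciably better than the minimum median width. Theirs is the only proof of this theorem that we know. Our references to their statements follow the arXiv version. We address three questions.

> 1. **How many hard distributions does the lower bound need?** Two suffice, for every $k$ and every pair of marginals.
> 2. **Does it need a tail bound?** No. It follows by taking expectations in one pointwise inequality.
> 3. **Does the matching algorithm need a linear program?** No. The classical formula of Makarov replaces the linear programs and their greedy analysis, and we prove it in a few lines.

### 1.1 Technical Overview

Consider AB's binary example. Pair the treatment values $(0,1,1)$ with the control values $(1,0,0)$ or with $(0,1,0)$, and draw individuals independently from the three pairs. The two populations have the same marginals, so an algorithm answers in the same way on both. The effects are $(-1,1,1)$ in the first and $(0,0,1)$ in the second. An answer $m\le 0$ therefore has rank error at least about $1/6$ in the first population, and an answer $m>0$ has this error in the second.

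Our proof rests on the fact that *every* pair of marginals with $\epsilon^*>0$ behaves like this example. The line can be cut into two half-lines, each of which receives mass at most $1/2-\epsilon^*$ under some joint distribution with the given marginals. Under that distribution, a correct answer in the half-line can improve on $\epsilon^*$ by no more than the fluctuation of one binomial proportion. Adding the contributions of the two half-lines proves the theorem.

This is a two-point argument in the tradition of Le Cam [1973]. We keep, and reprove, AB's observation that the output distribution depends only on the marginals. The way we find the cut also has a precedent in AB. They scan for a similar crossing point when bounding $\epsilon^*$ from above (their Lemma 3.3), but they do not use it in the lower bound.

### 1.2 Our Contributions

Our main contribution is the proof of the following strengthening of AB's Theorems 1.1 and 3.2. The whole proof consists of Lemma 3.1 and Theorem 3.2 below.

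**Theorem 1.1 (Lower Bound on Width, Informal).** *If an algorithm errs with probability at most $\delta$ on every input, then on independent individuals with marginals $\eta_a,\eta_b$ its expected width is at least $(1-2\delta)\,\epsilon^*(\eta_a,\eta_b)-1/(2\sqrt n)$.*

The same lemma gives the worst case over marginals. Here the argument is AB's, shortened by reusing the cut.

**Theorem 1.2 (Worst-Case Width, Informal).** *For $k$-ary outcomes, the largest value of $\epsilon^*$ is $\frac12\cdot\frac{2k-3}{2k-1}$.*

Finally, a variant of AB's estimator meets their algorithmic guarantee. Its analysis needs neither their exchange argument nor their perturbation analysis of the linear programs.

**Theorem 1.3 (Matching Algorithm, Informal).** *Under the Bernoulli design, an algorithm running in time $O(n+k^2)$ has error $\delta$ and width at most $\epsilon^*+O\big(\sqrt{\log(k/\delta)/n}\big)$.*

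## 2 Preliminaries and Problem Formulation

The model is that of AB. Fix $k\ge2$. Outcomes lie in $\mathrm{PO}_k=\{0,\dots,k-1\}$, so the *effects* $a_i-b_i$ lie in $D=\{-(k-1),\dots,k-1\}$. We write $t^+=\max\{t,0\}$. For distributions $\eta_a,\eta_b$ on $\mathrm{PO}_k$, let $\mathcal J$ be the set of joint distributions of a pair $(a,b)$ with these marginals. It is nonempty and compact.

**Definition 2.1 (Variability).** The *variability* of $r\in\mathbb R$ is the pair
$$\nu_\ell(r)=\max_{\pi\in\mathcal J}\Pr_\pi[a-b<r],\qquad \nu_u(r)=\min_{\pi\in\mathcal J}\Pr_\pi[a-b\le r].$$

**Definition 2.2 (Minimum Median Width).** Let
$$\varepsilon(r)=\max\big\{0,\ \tfrac12-\nu_u(r),\ \nu_\ell(r)-\tfrac12\big\}.$$
The *minimum median width* is $\epsilon^*=\epsilon^*(\eta_a,\eta_b)=\min_{r\in D}\varepsilon(r)$. It lies in $[0,\frac12]$.

Let $W$ be an average of $n$ independent random variables, each confined to an interval of length $c$. Then $\operatorname{Var}W\le c^2/(4n)$, so
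$$\mathbb E\big[(W-\mathbb EW)^+\big]=\tfrac12\,\mathbb E|W-\mathbb EW|\le\tfrac12\sqrt{\operatorname{Var}W}\le\frac{c}{4\sqrt n}.\tag{1}$$
This is the only probabilistic estimate in the main proof. In Remark 3.4 and Section 4 we also use the inequality of Hoeffding [1963]: for $t>0$,
$$\Pr[W-\mathbb EW>t]\le e^{-2t^2n/c^2}.\tag{2}$$

### 2.1 Formalizing the Algorithm

An algorithm outputs an estimate $m\in\mathbb R$ and a width $\epsilon\in[0,\frac12]$. Let $q_\ell$ and $q_u$ be the fractions of effects that are $<m$ and $\le m$, respectively. The output is *correct* if $[q_\ell,q_u]$ meets $[\frac12-\epsilon,\frac12+\epsilon]$. Equivalently,
$$\frac{|\{i:a_i-b_i\le m\}|}{n}\ge\frac12-\epsilon\quad\text{and}\quad\frac{|\{i:a_i-b_i\ge m\}|}{n}\ge\frac12-\epsilon.\tag{3}$$

**Definition 2.3 (Randomized Feasible Decision Tree).** A *feasible decision tree* is a $k$-ary tree of depth $n$. Each internal node queries some $a_i$ or $b_i$ and branches on its value, and each leaf carries an output $(m,\epsilon)$. Every root-to-leaf path queries exactly one of $a_i,b_i$ for each $i$. A *randomized feasible decision tree* (RFDT) is a random such tree, drawn independently of the input.

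**Definition 2.4 (Error and Width).** An RFDT $R_n$ is a *$\delta$-error median approximator*, where $\delta\in[0,1]$, if on every input it is correct with probability at least $1-\delta$. Its *width* $\epsilon^{R_n}(\mathbf a,\mathbf b)$ is the expected value of $\epsilon$ on the input $(\mathbf a,\mathbf b)$.

## 3 Variability & Minimum Median Width

Every candidate median is too low for some joint distribution or too high for some joint distribution. We cut the line after the last candidate that is too low.

**Lemma 3.1 (One Cut).** *If $\epsilon^*>0$, there are an integer $r\in[-k,k-2]$ and $\tau,\sigma\in\mathcal J$ such that*
$$\Pr_\tau[a-b\le r]\le\tfrac12-\epsilon^*\qquad\text{and}\qquad\Pr_\sigma[a-b>r]\le\tfrac12-\epsilon^*.$$

*Proof.* Let $r$ be the largest integer with $\nu_u(r)\le\frac12-\epsilon^*$. It exists and lies in $[-k,k-2]$, because $\nu_u(-k)=0$ and $\nu_u(t)=1$ for $t\ge k-1$. Thus $r+1\in D$, and so $\varepsilon(r+1)\ge\epsilon^*$. The first two terms in the maximum defining $\varepsilon(r+1)$ are smaller than $\epsilon^*$. Hence $\nu_\ell(r+1)\ge\frac12+\epsilon^*$. Take $\tau$ attaining $\nu_u(r)$ and $\sigma$ attaining $\nu_\ell(r+1)$. ∎

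We now bound the algorithm's saving $\epsilon^*-\epsilon$ on each side of the cut, using the distribution that makes that side light.

**Theorem 3.2 (Lower Bound on Width).** *Let $\eta$ be a distribution on $\mathrm{PO}_k\times\mathrm{PO}_k$ with marginals $\eta_a,\eta_b$. Every $\delta$-error median approximator $R_n$ satisfies*
$$\mathbb E_{(\mathbf a,\mathbf b)\leftarrow\eta^{\otimes n}}\big[\epsilon^{R_n}(\mathbf a,\mathbf b)\big]\ \ge\ (1-2\delta)\,\epsilon^*(\eta_a,\eta_b)-\frac1{2\sqrt n}.$$

*Proof.* We may assume $\epsilon^*>0$. For $\pi\in\mathcal J$, write $\mathbb E_\pi$ for expectation over the tree and an input drawn from $\pi^{\otimes n}$.

The output has the same distribution for every $\pi\in\mathcal J$. Indeed, a given leaf of a given tree is reached exactly when $a_i=f_i$ for $i\in T$ and $b_i=f_i$ for $i\notin T$, where $T$ and $f$ are determined by the path to the leaf. This has probability $\prod_{i\in T}\eta_a(f_i)\prod_{i\notin T}\eta_b(f_i)$, which does not depend on $\pi$.

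Take $r$ from Lemma 3.1, and let $S$ be either $(-\infty,r]$ or $(r,\infty)$. Let $Z$ be the fraction of effects that lie in $S$. The lemma gives $\pi\in\mathcal J$ with $\mathbb E_\pi Z\le\frac12-\epsilon^*$. If $m\in S$ and the output is correct, then $Z\ge\frac12-\epsilon$ by (3), so $\epsilon^*-\epsilon\le Z-\mathbb E_\pi Z$. Since $\epsilon^*-\epsilon\le\epsilon^*$ always holds,
$$(\epsilon^*-\epsilon)\,\mathbf 1\{m\in S\}\ \le\ \epsilon^*\,\mathbf 1\{\text{output incorrect}\}+(Z-\mathbb E_\pi Z)^+.\tag{4}$$
Apply $\mathbb E_\pi$ and use (1) with $c=1$. The left side of (4) depends only on the output, so its mean is the same under $\eta$. Therefore
$$\mathbb E_\eta\big[(\epsilon^*-\epsilon)\,\mathbf 1\{m\in S\}\big]\le\delta\epsilon^*+\frac1{4\sqrt n}.$$
Adding the two choices of $S$ gives $\epsilon^*-\mathbb E_\eta[\epsilon]\le2\delta\epsilon^*+1/(2\sqrt n)$. ∎

Next we check that this implies AB's bound for all parameter values. Their Theorem 3.2 prints the right side as $(\epsilon^*-\beta)(1-2k\delta)+2ke^{-2\beta^2n}$, which needs two small corrections. The plus sign must be a minus, as their own proof gives: otherwise the bound exceeds $\frac12$ for $\delta=0$ and small $\beta$. The two factors must also not both be negative, since the bound would then grow without limit in $\beta$. The intended statement is the following.

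**Corollary 3.3 (AB's Bound).** *In the setting of Theorem 3.2, for every $\beta>0$,*
$$\mathbb E_{(\mathbf a,\mathbf b)\leftarrow\eta^{\otimes n}}\big[\epsilon^{R_n}(\mathbf a,\mathbf b)\big]\ \ge\ (\epsilon^*-\beta)^+(1-2k\delta)-2ke^{-2\beta^2n}.$$

*Proof.* The right side is negative unless $\beta<\epsilon^*$ and $2k\delta<1$. In that case $\delta<\frac14$, so
$$(1-2\delta)\epsilon^*\ge(\epsilon^*-\beta)(1-2k\delta)+\beta/2.$$
It remains to see that $\beta/2+2ke^{-2\beta^2n}\ge1/(2\sqrt n)$. If $\beta\ge1/\sqrt n$, the first term suffices. Otherwise the second term exceeds $4e^{-2}>\frac12$. ∎

**Remark 3.4 (High Probability).** By (4), the event $\{m\in S,\ \epsilon<\epsilon^*-\beta\}$ forces an incorrect output or $Z-\mathbb E_\pi Z>\beta$. Using (2) in place of (1) therefore gives
$$\Pr_\eta[\epsilon<\epsilon^*-\beta]\le2\big(\delta+e^{-2\beta^2n}\big).$$
AB's proof passes through this inequality with the factor $2k-1$ in place of $2$.

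**Remark 3.5 (Real Outcomes).** Theorem 3.2 extends to arbitrary marginals on $\mathbb R$ and measurable algorithms. In this setting, define variability by a supremum and an infimum, and put $\epsilon^*=\inf_{r\in\mathbb R}\varepsilon(r)$. For $0<\theta<\epsilon^*$, the sets
$$\bigcup_{\tau\in\mathcal J}\big\{r:\Pr_\tau[a-b\le r]<\tfrac12-\theta\big\}\quad\text{and}\quad\bigcup_{\sigma\in\mathcal J}\big\{r:\Pr_\sigma[a-b\ge r]<\tfrac12-\theta\big\}$$
are nonempty and cover $\mathbb R$. They are open, by the one-sided continuity of distribution functions. Since $\mathbb R$ is connected they share a point, which is a cut as in Lemma 3.1 with $\theta$ in place of $\epsilon^*$. The output distribution still depends only on the marginals, because each response, given the past, is a fresh draw from $\eta_a$ or $\eta_b$. Run the same proof with $\theta$ and let $\theta\uparrow\epsilon^*$.

### 3.1 Bounds on Variability

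The distributions $\tau$ and $\sigma$ have the same ATE, so the two sides of the cut cannot both be very light. This comparison of means and the extremal example are due to AB.

**Theorem 3.6 (Worst-Case Width).** *The maximum of $\epsilon^*(\eta_a,\eta_b)$ over distributions $\eta_a,\eta_b$ on $\mathrm{PO}_k$ is*
$$\psi_k=\frac12-\frac1{2k-1}=\frac12\cdot\frac{2k-3}{2k-1}.$$

*Proof.* For the upper bound, assume $\epsilon^*>0$. Put $s=\frac12-\epsilon^*$ and take $r,\tau,\sigma$ from Lemma 3.1. Since effects lie in $D$,
$$r+1-(r+k)s\ \le\ \mathbb E_\tau[a-b]\ =\ \mathbb E_\sigma[a-b]\ \le\ r+(k-1-r)s.$$
Thus $(2k-1)s\ge1$, which says $\epsilon^*\le\psi_k$.

For equality, take the list $(0,1,1,2,2,\dots,k-1,k-1)$ of $2k-1$ treatment values. Form one control list by subtracting $1$ modulo $k$ from every entry, and another by changing only the last entry to $0$. The control lists are rearrangements of each other, so a uniformly random position yields two joint distributions with the same marginals. In the first, $\Pr[a-b\le0]=\frac1{2k-1}$, so $\varepsilon(r)\ge\psi_k$ for all $r\le0$. In the second, $\Pr[a-b\ge1]=\frac1{2k-1}$, so $\varepsilon(r)\ge\psi_k$ for all $r\ge1$. ∎

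## 4 Algorithm

For $x,y\in\mathrm{PO}_k$ and $r\in D$, define the following functions of the marginals:
$$L(x,y)=\Pr[a\le x]+\Pr[b\ge y]-1,\qquad L_r=\max_{x-y\le r}L(x,y),$$
$$H(x,y)=\Pr[a\ge x]+\Pr[b\le y]-1,\qquad H_r=\max_{x-y\ge r}H(x,y).$$
Section 4.2 proves that
$$\nu_u(r)=L_r^+\qquad\text{and}\qquad1-\nu_\ell(r)=H_r^+.\tag{5}$$
Section 4.1 estimates these expressions and adds a margin of error, an approach also taken by Ruiz and Madrid Padilla [2022] and Du and Li [2026].

### 4.1 Approximating the Median

**Algorithm 1** (with slack parameter $\beta>0$).

1. Assign each individual independently to treatment or control, each with probability $\frac12$.
2. Define
$$\widehat L(x,y)=\tfrac2n\big(|\{i\text{ treated}:a_i\le x\}|+|\{i\text{ in control}:b_i\ge y\}|\big)-1,$$
and define $\widehat H(x,y)$ by reversing both inequalities. For each $r\in D$, compute the corresponding maxima $\widehat L_r$ and $\widehat H_r$.
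3. Choose $m\in D$ maximizing $d(r)=\min\{\widehat L_r,\widehat H_r\}$.
4. Let $\gamma=\sqrt{4\beta^2+(2\ln k)/n}$. Return $m$ and the point $\epsilon$ of $[0,\frac12]$ nearest to $\frac12-d(m)+\gamma$.

**Theorem 4.1 (Matching Algorithm).** *Suppose $\delta=2ke^{-2\beta^2n}\le1$. Algorithm 1 is a $\delta$-error median approximator and runs in time $O(n+k^2)$. If $\mathbf a,\mathbf b$ have empirical distributions $\eta_a,\eta_b$, then its width is at most*
$$\epsilon^*(\eta_a,\eta_b)+4\beta\ \le\ \epsilon^*(\eta_a,\eta_b)+2k\beta.$$
*The reported $\epsilon$ obeys the same bound with probability at least $1-\delta$.*

*Proof.* Each $\widehat L(x,y)$ is an average of $n$ independent $\pm1$ variables and has mean $L(x,y)$. The same holds for $\widehat H$ and $H$.

*Error.* By (2) with $c=2$, the probability that any of these $2k^2$ estimates exceeds its mean by more than $\gamma$ is at most $2k^2e^{-\gamma^2n/2}=\delta$. If none does, then $d(m)-\gamma\le\min\{L_m,H_m\}$. The empirical distribution of the pairs $(a_i,b_i)$ belongs to $\mathcal J$, so by (5) both fractions in (3) are at least $d(m)-\gamma$. Either $\epsilon\ge\frac12-d(m)+\gamma$ or $\epsilon=\frac12$, and in both cases (3) holds.

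*Width.* Let $r\in D$ attain $\epsilon^*$. Theorem 3.6 gives $\frac12-\epsilon^*>0$, so (5) gives $L_r,H_r\ge\frac12-\epsilon^*$. Fix a pair $(x,y)$ attaining $L_r$ and a pair $(x',y')$ attaining $H_r$, and put
$$\Delta_1=L(x,y)-\widehat L(x,y),\qquad\Delta_2=H(x',y')-\widehat H(x',y').$$
Then $d(m)\ge d(r)\ge\frac12-\epsilon^*-\max\{\Delta_1,\Delta_2\}$, so
$$\epsilon\le\epsilon^*+\gamma+\max\{\Delta_1^+,\Delta_2^+\}.$$
Let $\gamma'=\sqrt{2\ln(2/\delta)/n}$. By (1), the last maximum has mean at most $1/\sqrt n\le\gamma'$. By (2), it exceeds $\gamma'$ with probability at most $\delta$. Finally, $\gamma^2+\gamma'^2=8\beta^2$, so $\gamma+\gamma'\le4\beta$. This proves both bounds on the width.

*Time.* The cumulative counts of the two groups take $O(n+k)$ time to compute. Both $\widehat L$ and $\widehat H$ are monotone in $x$, so each maximum needs only one value of $x$ for each $y$. Each of the $2k-1$ values $d(r)$ therefore costs $O(k)$. ∎

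### 4.2 Computing Variability

Formula (5) is the discrete case of the bounds of Makarov [1982], Rüschendorf [1982] and Frank et al. [1987]. The extremal joint distribution is also classical: it shifts one quantile function against the other. Du and Li [2026, Theorem 2] give a finite-population version. We include a direct proof.

**Lemma 4.2.** *Formula (5) holds for every $r\in D$. In particular, the variability of $r$ can be computed exactly in time $O(k)$.*

*Proof.* Put $s=L_r^+\in[0,1]$. If $x-y\le r$, then under every member of $\mathcal J$,
$$\Pr[a-b\le r]\ge\Pr[a\le x,\ b\ge y]\ge L(x,y).$$
Hence $\nu_u(r)\ge s$.

Conversely, let $F,G$ be the distribution functions of $\eta_a,\eta_b$. Take $U$ uniform on $(0,1]$, and let $V\in(0,1]$ equal $U-s$ modulo $1$. Set
$$X=\min\{x:F(x)\ge U\},\qquad Y=\min\{y:G(y)\ge V\}.$$
Since $V$ is also uniform, the distribution of $(X,Y)$ belongs to $\mathcal J$. Whenever $U>s$,
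$$L(X,Y)=F(X)-G(Y-1)>U-V=s\ge L_r,$$
which forces $X-Y>r$. Thus $\nu_u(r)\le\Pr[U\le s]=s$.

The second identity is the first applied to $b-a$ and $-r$, because $1-\nu_\ell(r)=\min_{\pi\in\mathcal J}\Pr_\pi[b-a\le-r]$. The running time follows from the monotonicity of $L$ and $H$ in $x$, as in Section 4.1. ∎

## 5 Conclusion

For every pair of $k$-ary marginals, a positive minimum median width is witnessed by one cut and two joint distributions. This reduces the lower bound of Addanki and Bhandari to the expectation of inequality (4), with losses that do not depend on $k$. The lower bound also extends to real-valued outcomes, a setting they proposed for future work. We have not determined the optimal dependence of the $n^{-1/2}$ term on $\delta$ and on the marginals.
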